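\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hm}{\mathcal H_{-1/2}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Regional Exponential Stability for LMI-Certified Neural Boundary Control of One-Dimensional Reaction--Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main stability theorem of Biazetto, Fiacchini, Prieur and de Andrade. The theorem concerns a linear one-dimensional reaction--diffusion equation whose Dirichlet input is computed by a $\tanh$ neural network from finitely many modes. Under local sector bounds and explicit linear matrix inequalities (LMIs), it yields an invariant ellipsoid in a negative-order Hilbert space, on which solutions decay at a prescribed rate. In our proof, the retained modes lose a fixed multiple of the weighted control energy, and one Cauchy--Schwarz inequality shows that the residual modes gain no more than that amount. Global existence, continuity, invariance and decay follow together, with the original constants. The argument needs no spectral asymptotics, no separate well-posedness result, and no differentiation of an infinite series. Under the same hypotheses, it also removes the size restriction on the initial residual modes.
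\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\setlength{\itemsep}{0pt}
\item The stability estimate is a sum of elementary integral inequalities.
\item One scalar bound per residual mode gives both existence and decay.
\item Parseval's identity for the constant function replaces spectral asymptotics.
\item Under the same LMIs, the region of attraction contains an unbounded cylinder.
\end{itemize}

\section{Introduction}\label{sec:intro}

A boundary controller for a parabolic partial differential equation (PDE) is often designed from a few modes, although its action reaches all of them. A stability guarantee must then cover the modes left out of the design. If the controller is a neural network (NN), the guarantee must also cope with a nonlinearity for which useful bounds hold only on part of the state space.

For finite-dimensional plants, \citet{yin2022} combine local sector bounds on the activations with a quadratic Lyapunov function and obtain ellipsoidal estimates of the region of attraction. \citet{yin2021} use a loop transformation to impose such certificates during imitation learning, and \citet{andrade2023} apply this method to a truncated PDE model.

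\citet[Theorem~1]{biazetto2026} extend the certificate to a full reaction--diffusion equation, in a negative-order state space that they adopt from \citet{lhachemi2026}. Their proof, the only one known to us, proceeds in stages. Asymptotics of the eigenvalues and eigenfunctions show that a spillover series converges. Global bounds on the network then give well-posedness and $L^2$ smoothing. Finally, an infinite-dimensional Lyapunov functional is differentiated, by means of two limit passages, and an exit-time argument is applied to it.

Three earlier ideas point to a shorter route. \citet[Proposition~1]{mironchenko2021} treat saturated modal feedback, with a bounded input operator, as a cascade and solve the stable modes explicitly. \citet[Lemma~2.1]{karafyllis2016} evaluate the series of squared, scaled boundary coefficients as the squared norm of a steady state. \citet{selivanov2023,selivanov2025} regard the control as a disturbance in each residual mode and charge the sum of the resulting gains to the finite-dimensional design. We use all three ideas. The trajectory estimates of the first two works do not suffice here, because they multiply the initial energy by $2$ or by $1+\varepsilon$, whereas invariance of a prescribed ellipsoid calls for the factor $1$.

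This paper makes two contributions. The first is a self-contained proof of the theorem of \citet{biazetto2026}, with its original constants, in which the infinite-dimensional analysis reduces to a Cauchy--Schwarz inequality against a unit vector. This inequality has the required factor $1$, and it constructs the solution while proving its decay. The second is a stronger conclusion from the same lines: under the original hypotheses, the decay estimate holds whenever the retained part of the initial state lies in the certified ellipsoid, however large the residual part is. A short corollary gives $L^2$ decay for such initial states when they belong to $L^2$.

Section~\ref{sec:prelim} fixes the spectral notation, and Section~\ref{sec:problem} describes the plant. Section~\ref{sec:nn} defines the controller and the matrices of the certificate. The theorem is stated and proved in Section~\ref{sec:stability}. Section~\ref{sec:results} evaluates the constants on an example, and Section~\ref{sec:conclusion} contains closing comments.

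\section{Preliminaries on Sturm--Liouville Theory}\label{sec:prelim}

Let $p\in C^1([0,1])$ be positive, and set
\[
\mathcal Af=-(pf')',\qquad D(\mathcal A)=\{f\in H^2(0,1): f'(0)=0,\ f(1)=0\}.
\]
We use one classical fact \citep[Chapter~5]{teschl2012}: $L^2(0,1)$ has an orthonormal basis $(\Phi_n)_{n\ge1}$ of eigenfunctions of $\mathcal A$, with eigenvalues $\lambda_1<\lambda_2<\cdots$. They are positive, since $\lambda_n=\int_0^1p\,(\Phi_n')^2\,dx$ and $\Phi_n(1)=0$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$ and $|\cdot|$ for the Euclidean norm.

The state space $\Hm$ is the Hilbert space of expansions $z=\sum_n z_n\Phi_n$ with $\|z\|_{\Hm}^2=\sum_n z_n^2/\lambda_n<\infty$. Given $n_0\ge1$, we call $Z=(z_1,\dots,z_{n_0})^\top$ the retained state and put
\[
\|z\|_\star^2=|Z|^2+\sum_{n>n_0}\frac{z_n^2}{\lambda_n}.
\]
Only finitely many weights have changed, so $\|\cdot\|_\star$ is an equivalent norm on $\Hm$.

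\section{Problem Statement}\label{sec:problem}

\subsection{The Reaction--Diffusion System}

For $q_c\in\mathbb R$, the plant is
\begin{equation}\label{eq:pde}
z_t=(pz_x)_x+q_cz,\qquad z_x(t,0)=0,\qquad z(t,1)=u(t),
\end{equation}
where $t>0$, $x\in(0,1)$, and $u$ is the control.

\subsection{Spectral Decomposition}

Testing \eqref{eq:pde} against $\Phi_n$ and integrating by parts twice gives its modal form
\begin{equation}\label{eq:modes}
\dot z_n=(q_c-\lambda_n)z_n+\beta_nu,\qquad \beta_n=-p(1)\Phi_n'(1),\qquad n\ge1.
\end{equation}
A \emph{mild solution} is a continuous $\Hm$-valued function whose coordinates satisfy \eqref{eq:modes}. Appendix~\ref{app:mild} checks that this agrees with the definition by lifting of the boundary condition.

The next lemma is the steady-state identity of \citet{karafyllis2016}. For our boundary conditions the relevant steady state is the constant function $\one$.

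\begin{lemma}\label{lem:beta}
For every $n\ge1$, $\beta_n/\lambda_n=\langle\one,\Phi_n\rangle$. Hence
\begin{equation}\label{eq:S2}
S_2(n_0)\coloneqq\sum_{n>n_0}\frac{\beta_n^2}{\lambda_n^2}=1-\sum_{n\le n_0}\langle\one,\Phi_n\rangle^2\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Integrate $\lambda_n\Phi_n=-(p\Phi_n')'$ over $(0,1)$ and use $\Phi_n'(0)=0$. Then apply Parseval's identity to $\one$.
\end{proof}

\subsection{Finite-Dimensional Model}

Throughout the paper, the order $n_0\ge1$ and the decay rate $\delta>0$ are such that
\begin{equation}\label{eq:alpha}
\alpha_n\coloneqq\lambda_n-q_c-\delta>0\qquad\text{for all }n>n_0 .
\end{equation}
Let $A=\diag(q_c-\lambda_1,\dots,q_c-\lambda_{n_0})$ and $B=(\beta_1,\dots,\beta_{n_0})^\top$. Under a feedback $u=\pi(Z)$, the first $n_0$ equations of \eqref{eq:modes} form the autonomous system
\begin{equation}\label{eq:ode}
\dot Z=AZ+B\pi(Z).
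\end{equation}

\section{Neural Network Controller}\label{sec:nn}

This section defines the objects that appear in the theorem. The construction comes from \citet{yin2021}, in the form used by \citet{biazetto2026}. The way in which the weights were trained plays no role.

\subsection{Network and Sector Bounds}

The policy $\pi:\mathbb R^{n_0}\to\mathbb R$ is the smooth function given by
\[
\omega^0=Z,\qquad \nu^i=W_i\omega^{i-1}+b_i,\quad \omega^i=\tanh(\nu^i)\quad(1\le i\le\ell),\qquad \pi(Z)=W_{\ell+1}\omega^\ell+b_{\ell+1},
\]
where $\tanh$ acts componentwise and $b_{\ell+1}$ is chosen so that $\pi(0)=0$. Stack $\nu^1,\dots,\nu^\ell$ and $\omega^1,\dots,\omega^\ell$, subtract their values at $Z=0$, and call the results $\nu,\omega\in\mathbb R^{n_\phi}$. The biases cancel, leaving
\begin{equation}\label{eq:N}
\pi(Z)=N_{u\omega}\omega,\qquad \nu=N_{\nu z}Z+N_{\nu\omega}\omega .
\end{equation}
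Here $N_{u\omega}$ has last block $W_{\ell+1}$, $N_{\nu z}$ has first block $W_1$, $N_{\nu\omega}$ has $W_2,\dots,W_\ell$ on its block subdiagonal, and all other blocks are zero.

Given $S_i\in\mathbb R^{n_0}$ and $s_i>0$, the admissible set is $\mathcal Z=\{Z:|S_i^\top Z|\le s_i,\ 1\le i\le n_z\}$. Numbers $m_k<r_k$ are \emph{sector bounds on $\mathcal Z$} if
\begin{equation}\label{eq:sector}
(\omega_k-m_k\nu_k)(r_k\nu_k-\omega_k)\ge0\qquad\text{for all }Z\in\mathcal Z,\ 1\le k\le n_\phi .
\end{equation}
They are part of the data of the certificate. The choice $m_k=0$, $r_k=1$ is always valid, by the mean value theorem. \citet{biazetto2026} use bounds valid on a box containing $\mathcal Z$, and these satisfy \eqref{eq:sector} in particular.

\subsection{Equivalent Representation}

Put $c=\frac12\diag(r_k+m_k)$ and $\rho=\frac12\diag(r_k-m_k)$. The matrix $I-N_{\nu\omega}c$ is triangular with unit diagonal, so it has an inverse $G$. The loop-transformed network is given by
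\[
\tilde N_{\nu z}=GN_{\nu z},\qquad \tilde N_{\nu x}=GN_{\nu\omega}\rho,\qquad
\tilde N_{uz}=N_{u\omega}c\tilde N_{\nu z},\qquad \tilde N_{ux}=N_{u\omega}(\rho+c\tilde N_{\nu x}),
\]
and we set
\[
\tilde R_\nu=\begin{bmatrix}I&0\\ \tilde N_{uz}&\tilde N_{ux}\end{bmatrix},\qquad
\tilde R_\phi=\begin{bmatrix}\tilde N_{\nu z}&\tilde N_{\nu x}\\0&I\end{bmatrix},\qquad
\tilde R_u=\begin{bmatrix}\tilde N_{uz}&\tilde N_{ux}\end{bmatrix}.
\]
Pairs of vectors are read as stacked columns.

\begin{lemma}\label{lem:loop}
For $Z\in\mathcal Z$, let $x_\phi=\rho^{-1}(\omega-c\nu)$ and $\xi=(Z,x_\phi)$. Then $x_{\phi,k}^2\le\nu_k^2$ for every $k$, and
\[
\tilde R_\nu\xi=(Z,\pi(Z)),\qquad \tilde R_\phi\xi=(\nu,x_\phi),\qquad \tilde R_u\xi=\pi(Z).
\]
\end{lemma}

\begin{proof}
Substitute $\omega=\rho x_\phi+c\nu$. The left side of \eqref{eq:sector} becomes $\rho_{kk}^2(\nu_k^2-x_{\phi,k}^2)$. The second equation of \eqref{eq:N} gives $\nu=\tilde N_{\nu z}Z+\tilde N_{\nu x}x_\phi$, and the first then gives $\pi(Z)=\tilde N_{uz}Z+\tilde N_{ux}x_\phi$.
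\end{proof}

\section{Stability Analysis of the Full Closed Loop}\label{sec:stability}

For a symmetric matrix $P\succ0$ and a diagonal matrix $\Theta=\diag(\theta_1,\dots,\theta_{n_\phi})\succ0$, write
\[
\mathcal Q=\tilde R_\nu^\top\begin{bmatrix}A^\top P+PA+2\delta P&PB\\B^\top P&0\end{bmatrix}\tilde R_\nu
+\tilde R_\phi^\top\begin{bmatrix}\Theta&0\\0&-\Theta\end{bmatrix}\tilde R_\phi .
\]
The following statement contains Theorem~1 of \citet{biazetto2026}, in which \eqref{eq:lmi} is strict and the initial state lies in $\mathcal E(P,\gamma)$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:modes} with $u=\pi(Z)$, and assume \eqref{eq:alpha} and \eqref{eq:sector}. Let $\gamma>0$, $\mu\ge1/2$, $P\succ0$ and a diagonal $\Theta\succ0$ satisfy
\begin{align}
\mathcal Q+\gamma\mu S_2(n_0)\,\tilde R_u^\top\tilde R_u&\preceq0,\label{eq:lmi}\\
2\Big(\frac{q_c+\delta}{\lambda_{n_0+1}}-1\Big)+\frac1\mu&\le0,\label{eq:tail}\\
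\begin{bmatrix}s_i^2&S_i^\top\\S_i&P\end{bmatrix}&\succeq0,\qquad 1\le i\le n_z.\label{eq:contain}
\end{align}
Define
\[
V(z)=Z^\top PZ+\gamma\sum_{n>n_0}\frac{z_n^2}{\lambda_n},\qquad
M=\bigg(\frac{\max\{\lambda_{\max}(P),\gamma\}}{\min\{\lambda_{\min}(P),\gamma\}}\bigg)^{1/2}.
\]
Then every $z(0)\in\Hm$ with $Z(0)^\top PZ(0)\le1$ gives rise to a unique mild solution on $[0,\infty)$, and for all $t\ge0$,
\begin{equation}\label{eq:decay}
V(z(t))\le e^{-2\delta t}V(z(0)),\qquad \|z(t)\|_\star\le Me^{-\delta t}\|z(0)\|_\star .
\end{equation}
In particular, the origin is locally exponentially stable in $\Hm$, and the set $\mathcal E(P,\gamma)=\{z\in\Hm:V(z)\le1\}$ is positively invariant and contained in the region of attraction.
\end{theorem}

\begin{proof}
Write $V_1=Z^\top PZ$ and $\kappa=\gamma\mu S_2(n_0)$.

\medskip\noindent\textbf{Step 1 (Energy lost by the retained modes).}
Suppose that $V_1\le1$. Evaluating the quadratic form \eqref{eq:contain} at $(1/s_i,\pm Z)$ gives $2|S_i^\top Z|/s_i\le1+V_1\le2$, so $Z\in\mathcal Z$. Evaluating \eqref{eq:lmi} at the vector $\xi$ of Lemma~\ref{lem:loop} then gives
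\[
2Z^\top P\big(AZ+B\pi(Z)\big)+2\delta V_1+\kappa\,\pi(Z)^2\le-\sum_k\theta_k(\nu_k^2-x_{\phi,k}^2)\le0 .
\]
Thus the unique maximal solution of the smooth system \eqref{eq:ode} satisfies $\dot V_1+2\delta V_1+\kappa u^2\le0$ whenever $V_1\le1$. In particular $\dot V_1<0$ whenever $V_1=1$, so $V_1$ never exceeds $1$. The solution is therefore bounded, and hence global. Multiplying the inequality by $e^{2\delta t}$ and integrating, we obtain
\begin{equation}\label{eq:loss}
e^{2\delta t}V_1(t)\le V_1(0)-\kappa J(t),\qquad J(t)\coloneqq\int_0^te^{2\delta\tau}u(\tau)^2\,d\tau .
\end{equation}

\medskip\noindent\textbf{Step 2 (Energy gained by one residual mode).}
Let $n>n_0$. By \eqref{eq:tail} and $\mu\ge1/2$, we have $2(q_c+\delta)\le(2-1/\mu)\lambda_{n_0+1}\le(2-1/\mu)\lambda_n$, that is,
\begin{equation}\label{eq:gap}
2\alpha_n\ge\lambda_n/\mu .
\end{equation}
The continuous input $u$ is known from Step~1, so the $n$-th equation of \eqref{eq:modes} has exactly one solution, given by
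\begin{equation}\label{eq:duhamel}
e^{\delta t}z_n(t)=e^{-\alpha_nt}z_n(0)+\beta_n\int_0^te^{-\alpha_n(t-\tau)}e^{\delta\tau}u(\tau)\,d\tau .
\end{equation}
The right side is the inner product in $\mathbb R\times L^2(0,t)$ of
\[
\Big(e^{-\alpha_nt},\ \sqrt{2\alpha_n}\,e^{-\alpha_n(t-\tau)}\Big)
\qquad\text{and}\qquad
\Big(z_n(0),\ \frac{\beta_n}{\sqrt{2\alpha_n}}\,e^{\delta\tau}u(\tau)\Big).
\]
The first vector has squared norm $e^{-2\alpha_nt}+(1-e^{-2\alpha_nt})=1$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
\begin{equation}\label{eq:gain}
e^{2\delta t}\frac{z_n(t)^2}{\lambda_n}
\le\frac{z_n(0)^2}{\lambda_n}+\frac{\beta_n^2}{2\alpha_n\lambda_n}J(t)
\le\frac{z_n(0)^2}{\lambda_n}+\mu\frac{\beta_n^2}{\lambda_n^2}J(t).
\end{equation}

\medskip\noindent\textbf{Step 3 (Summation).}
For $t\in[0,T]$, the right side of \eqref{eq:gain} is at most its value at $T$, which is summable in $n$ by Lemma~\ref{lem:beta}. The orthogonal series $\sum_nz_n(t)\Phi_n$ therefore converges in $\Hm$ uniformly on $[0,T]$. Its sum is continuous, so it is a mild solution. It is the only one, because Steps~1 and~2 determine every coordinate.

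Now multiply \eqref{eq:gain} by $\gamma$, sum over $n>n_0$, and add \eqref{eq:loss}:
\[
e^{2\delta t}V(z(t))\le V(z(0))-\kappa J(t)+\gamma\mu S_2(n_0)J(t)=V(z(0)).
\]
This is the first inequality of \eqref{eq:decay}. The second follows from
\[
\min\{\lambda_{\min}(P),\gamma\}\,\|z\|_\star^2\le V(z)\le\max\{\lambda_{\max}(P),\gamma\}\,\|z\|_\star^2 .
\]
Since $V_1\le V$, both apply to every initial state in $\mathcal E(P,\gamma)$, which is a neighborhood of the origin. This proves the remaining assertions.
\end{proof}

\begin{remark}[Comparison with the original proof]
The use of the sector inequalities in Step~1 is the standard S-procedure, which the original proof also uses. The cancellation of $J$ is the familiar cancellation of supplies between interconnected dissipative systems \citep{willems1972}. The saving comes from solving \eqref{eq:ode} first and summing only at the end. The following parts of the argument of \citet{biazetto2026} are no longer needed:
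\begin{enumerate}\setlength{\itemsep}{0pt}
\item the asymptotics $|\Phi_n'(1)|=O(\sqrt{\lambda_n})$ and $\lambda_n/n^2\to c_\lambda>0$ (their Lemmas~2 and~3), which Lemma~\ref{lem:beta} replaces;
\item the global Lipschitz and amplitude bounds on the network (their Lemma~4), since $Z$ stays in a compact set;
\item the separate well-posedness and $L^2$-smoothing lemma (their Appendix~A), since \eqref{eq:gain} already constructs the solution;
\item the differentiation of $V$, its two limit passages, and the exit-time argument in $\Hm$, since only the finite-dimensional function $V_1$ is differentiated;
\item the case distinction on the sign of $q_c+\delta$, which the derivation of \eqref{eq:gap} avoids.
\end{enumerate}
\end{remark}

\begin{remark}[A smaller spillover coefficient]\label{rem:sigma}
By \eqref{eq:alpha}, condition \eqref{eq:tail} just says that $\mu\ge\lambda_{n_0+1}/(2\alpha_{n_0+1})$, so it holds for all large $\mu$. For every such $\mu\ge1/2$, \eqref{eq:gap} gives
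\[
\sigma\coloneqq\sum_{n>n_0}\frac{\beta_n^2}{2\alpha_n\lambda_n}\le\mu S_2(n_0).
\]
Take $\kappa=\gamma\sigma$ in the proof and sum the middle expression of \eqref{eq:gain}. This shows that Theorem~\ref{thm:main} remains true with $\sigma$ in place of $\mu S_2(n_0)$ in \eqref{eq:lmi} and with \eqref{eq:tail} deleted.
\end{remark}

\subsection{Decay in $L^2$ and the Role of the Spillover Term}

The last term of \eqref{eq:lmi} makes $V$ decrease for the prescribed $\gamma$. For exponential decay alone it can be omitted. This follows from the cascade estimate of \citet{mironchenko2021}, with Lemma~\ref{lem:beta} in place of a bounded input operator.

\begin{corollary}\label{cor:L2}
Consider \eqref{eq:modes} with $u=\pi(Z)$, and assume \eqref{eq:alpha} and \eqref{eq:sector}. Let $P\succ0$ and a diagonal $\Theta\succ0$ satisfy $\mathcal Q\preceq0$ and \eqref{eq:contain}. Let $X$ be $L^2(0,1)$ or $\Hm$. There is a constant $M_X$ such that every $z(0)\in X$ with $Z(0)^\top PZ(0)\le1$ gives rise to a unique mild solution $z\in C([0,\infty);X)$, and
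\[
\|z(t)\|_X\le M_Xe^{-\delta t}\|z(0)\|_X\qquad\text{for all }t\ge0 .
\]
\end{corollary}

\begin{proof}
Step~1 applies with $\kappa=0$. Since $\pi$ vanishes at $0$ and is Lipschitz on $\{V_1\le1\}$, it gives $|Z(t)|+|u(t)|\le Ce^{-\delta t}|Z(0)|$, with $C$ independent of the initial state. Choose $\mu\ge1/2$ large enough for \eqref{eq:tail}. By \eqref{eq:duhamel}, \eqref{eq:gap} and Lemma~\ref{lem:beta}, for $n>n_0$,
\[
e^{\delta t}|z_n(t)|\le|z_n(0)|+C\frac{|\beta_n|}{\alpha_n}|Z(0)|\le|z_n(0)|+2\mu C\,|\langle\one,\Phi_n\rangle|\,|Z(0)| .
\]
The right side does not depend on $t$, and both $z(0)$ and $\one$ belong to $X$. Hence the modal series converges uniformly in $X$, and its residual part has norm at most $e^{-\delta t}\big(\|z(0)\|_X+2\mu C\|\one\|_X|Z(0)|\big)$. On the retained modes, $|\cdot|$ and $\|\cdot\|_X$ are equivalent, and the estimate follows.
\end{proof}

\section{Results for Constant Diffusion}\label{sec:results}

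The example of \citet{biazetto2026} has $p=1$, $q_c=22.5$, $\delta=0.01$ and $n_0=2$. Here $\lambda_n=(n-\frac12)^2\pi^2$ and $\beta_n^2=2\lambda_n$, where $\pi$ now denotes the usual constant. Formula \eqref{eq:S2} gives
\[
S_2(2)=1-\frac{80}{9\pi^2}\approx0.099 .
\]
The least $\mu$ allowed by \eqref{eq:tail} is $\lambda_3/(2\alpha_3)\approx0.787$, for which $\mu S_2(2)\approx0.078$. The coefficient of Remark~\ref{rem:sigma} is $\sigma=\sum_{n\ge3}1/\alpha_n\approx0.062$. In this example, the conclusions of Theorem~\ref{thm:main} therefore hold with a spillover term about one fifth smaller.

\section{Conclusion}\label{sec:conclusion}

The stability theorem of \citet{biazetto2026} is the sum of the inequalities \eqref{eq:loss} and \eqref{eq:gain}, and the second of these also provides the solution. The proof relies on the autonomy of the retained subsystem. It does not cover observer-based feedback or nonlinear reaction terms, where the residual modes act back on the retained ones. It would be useful to find an equally short argument in those settings.

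\appendix
\section{Agreement with the Lifted Mild Solution}\label{app:mild}

This appendix only reconciles two definitions and contains no estimate. Let $g\in C^2([0,1])$ satisfy $g'(0)=0$ and $g(1)=-1$, and put $h=-(pg')'-q_cg$. Let $u$ be locally absolutely continuous; the input $u=\pi(Z)$ constructed above is $C^1$. A continuous $\Hm$-valued function $z$ is a lifted mild solution of \eqref{eq:pde} if $w=z+gu$ satisfies
\[
w(t)=T(t)w(0)+\int_0^tT(t-\tau)\big(hu(\tau)+g\dot u(\tau)\big)\,d\tau ,
\]
where $T(t)$ multiplies the $n$-th coordinate by $e^{(q_c-\lambda_n)t}$. This identity in $\Hm$ holds if and only if it holds in each coordinate, where it is the integral form of
\[
\dot w_n=(q_c-\lambda_n)w_n+h_nu+g_n\dot u .
\]
Two integrations by parts give $h_n=\beta_n+(\lambda_n-q_c)g_n$. Substituting $w_n=z_n+g_nu$ then turns the last equation into \eqref{eq:modes}, and conversely. The two notions of solution coincide.

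\begin{thebibliography}{99}

\bibitem[Biazetto et~al.(2026)]{biazetto2026}
Biazetto, P.H.F., Fiacchini, M., Prieur, C., de Andrade, G.A., 2026.
Stability-certified imitation learning for boundary control of reaction--diffusion PDEs. arXiv:2611.36755.

\bibitem[de~Andrade et~al.(2023)]{andrade2023}
de Andrade, G.A., Fiacchini, M., Prieur, C., 2023.
Imitation learning control for thermoacoustic stabilization of a Rijke tube. In: 62nd IEEE Conference on Decision and Control, pp.~2958--2963.

\bibitem[Karafyllis and Krstic(2016)]{karafyllis2016}
Karafyllis, I., Krstic, M., 2016.
ISS with respect to boundary disturbances for 1-D parabolic PDEs. IEEE Transactions on Automatic Control 61, 3712--3724. Numbering as in arXiv:1505.06457.

\bibitem[Lhachemi et~al.(2026)]{lhachemi2026}
Lhachemi, H., Munteanu, I., Prieur, C., 2026.
Boundary output feedback stabilization of nonlinear diffusion equations. IEEE Transactions on Automatic Control 71, 4764--4771.

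\bibitem[Mironchenko et~al.(2021)]{mironchenko2021}
Mironchenko, A., Prieur, C., Wirth, F., 2021.
Local stabilization of an unstable parabolic equation via saturated controls. IEEE Transactions on Automatic Control 66, 2162--2176. Numbering as in arXiv:1907.11473.

\bibitem[Selivanov and Fridman(2023)]{selivanov2023}
Selivanov, A., Fridman, E., 2023.
Improved residual mode separation for finite-dimensional control of PDEs: application to the Euler--Bernoulli beam. arXiv:2308.05551.

\bibitem[Selivanov and Fridman(2025)]{selivanov2025}
Selivanov, A., Fridman, E., 2025.
Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality. arXiv:2501.16041.

\bibitem[Teschl(2012)]{teschl2012}
Teschl, G., 2012.
Ordinary Differential Equations and Dynamical Systems. Graduate Studies in Mathematics 140, American Mathematical Society.

\bibitem[Willems(1972)]{willems1972}
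Willems, J.C., 1972.
Dissipative dynamical systems, Part I: General theory. Archive for Rational Mechanics and Analysis 45, 321--351.

\bibitem[Yin et~al.(2022)]{yin2022}
Yin, H., Seiler, P., Arcak, M., 2022.
Stability analysis using quadratic constraints for systems with neural network controllers. IEEE Transactions on Automatic Control 67, 1980--1987.

\bibitem[Yin et~al.(2021)]{yin2021}
Yin, H., Seiler, P., Jin, M., Arcak, M., 2021.
Imitation learning with stability and safety guarantees. IEEE Control Systems Letters 6, 409--414.

\end{thebibliography}

\end{document}
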